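\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\hbs}{\hat{\boldsymbol{\sigma}}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Omu}{\Omega_{\mathrm{u}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{An elementary proof of the phase transition\\
in subset--sum data compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non--constant binary sequence of length $N$ is encoded by its composition and
by a subset sum of independent weights, uniform on
$\{1,\ldots,\lceil 2^{NR}\rceil\}$. Merhav showed, by Fourier and saddle point
analysis, that the mean number of other sequences with the same codeword has
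exponential order $2^{N[h(p)-R]}$, where $h(p)$ is the entropy of the
composition. We prove this in a few lines from the Cauchy--Schwarz inequality,
with explicit bounds that hold for every $N$ and every $R\ge 0$. The argument
also covers side information, multiple sums and larger alphabets. For the scheme
that omits the composition, with a non--degenerate memoryless source and $R>0$,
we give an elementary proof of Merhav's formula for the mean number of solutions
and reduce its critical rate to a minimization over one variable.
\end{abstract}

\section{Introduction}

We study data compression by means of random {\it subset sums}. Let
$a_1,\ldots,a_N$ be independent weights, each uniform on $\{1,\ldots,L\}$, and
assign to every $\bs\in\{-1,+1\}^N$ the integer
\[
E(\bs)=\sum_{i=1}^N a_i\sigma_i .
\]
The subset sum problem asks for a vector $\bs$ with a prescribed value of
$E(\bs)$, and number partitioning asks for one that minimizes $|E(\bs)|$. Both
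are classical hard problems \cite{GJ79}. Their random versions, with
$L=\lceil 2^{NR}\rceil$, pass abruptly from many solutions to none as $R$ grows
(see \cite{BCP01}, \cite{Mertens01}, \cite{STN01}).

Sasamoto \cite{Sasamoto03} turned this phenomenon into a source code. The
weights are known to both the encoder and the decoder. A source vector $\hbs$ is
described by $E(\hbs)$ and by its {\it composition}, that is, the numbers $Np$
and $Nq$ of its $+1$'s and $-1$'s, where $q=1-p$. This takes $NR+O(\log N)$
bits. Let $\calT$ be the set of all vectors with this composition, and let
\[
\Omega=\bigl|\{\bs\in\calT:\ E(\bs)=E(\hbs)\}\bigr| ,
\]
so that decoding is unambiguous exactly when $\Omega=1$. By a saddle point
calculation, Sasamoto located the threshold at the entropy
$h(p)=-p\log_2p-q\log_2q$.

Merhav \cite{Merhav11} pointed out that this calculation is questionable when
$L$ is exponential in $N$, and that it treats the target $E(\hbs)$ as fixed
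although it depends on the weights. His main result is that, for $0<p<1$ and
$R\ge0$,
\begin{equation}
\label{merhav}
\av{\Omega}-1\doteq 2^{N[h(p)-R]},
\end{equation}
and hence $\av{\Omega}\doteq 1+2^{N[h(p)-R]}$. Here $\av{\cdot}$ is expectation,
and $u_N\doteq v_N$ means that $N^{-1}\ln(u_N/v_N)\to0$. His proof writes
$\Omega$ as a double Fourier integral, whose mean is expressed through the
number of ways to write an integer as a sum of $n$ weights. This number is
approximated by a volume, the volume is written as an inverse Laplace transform,
and the transform is evaluated at a saddle point. The resulting sums are then
estimated by their dominant terms.

Part of (\ref{merhav}) has long been within easy reach. Two distinct vectors
have the same sum with probability at most $1/L$. This is a standard step in the
study of knapsack cryptosystems \cite{Frieze86}, \cite{NS05}, and in modular
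form it says that subset sums are universal hash functions \cite{IN96} (see also
\cite{DJL08} for related source codes). In the other direction, one can count
the possible values of $E$, as is done in \cite{Merhav11}, but this gives
information only for $R<h(p)$. We know of no proof other than Merhav's of the
two--sided estimate (\ref{merhav}) at all rates.

In this paper we show that for every $N$, every integer $L\ge1$, and every
$\hbs$ with $0<p<1$,
\begin{equation}
\label{main}
\frac{|\calT|}{NL}\ \le\ \av{\Omega}-1\ \le\ \frac{|\calT|}{L},
\end{equation}
which implies (\ref{merhav}). The starting point is a remark made in
\cite{Merhav11} to interpret the outcome of the Fourier calculation: each term
of $\av{\Omega}-1$ is the probability that two independent, identically
distributed sums coincide. Our observation is that the textbook bounds on such a
collision probability already agree to within a factor of $N$. The distribution
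of the sums, whose evaluation is the bulk of the original proof, is therefore
never needed.

The paper makes three points. First, (\ref{main}) has a proof of one paragraph.
Second, the extensions listed in \cite{Merhav11} follow from the same paragraph.
Third, the more involved result of \cite{Merhav11}, on the scheme that omits the
composition, also has an elementary proof. Let $\Omu$ count the solutions of
$E(\bs)=E(\hbs)$ in all of $\{-1,+1\}^N$, and let $\hbs$ come from a memoryless
source, independent of the weights, with $\Pr\{\hat\sigma_i=+1\}=p\in(0,1)$. We
prove that for $R>0$,
\begin{equation}
\label{second}
\av{\Omu}-1\doteq 2^{N(R_c-R)},\qquad
R_c=\log_2\min_{t\in\mathbb{R}}
\left[1+p\,\frac{e^t-1}{t}+q\,\frac{1-e^{-t}}{t}\right],
\end{equation}
where both fractions equal $1$ at $t=0$. In \cite{Merhav11} this critical rate
is given by three nested optimizations, and Appendix B checks that the two
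expressions agree. The excluded cases $p=0$ and $p=1$ are trivial, since then
$\Omega=\Omu=1$.

\section{The Constrained Subset--Sum Code}

Fix $\bs\in\calT$ with $\bs\ne\hbs$. Let $A$ be the set of positions where
$\sigma_i>\hat\sigma_i$, and $B$ the set where $\sigma_i<\hat\sigma_i$. The
compositions agree, so these disjoint sets have a common size $n$, with
$1\le n\le N/2$. Now $E(\bs)=E(\hbs)$ if and only if
$\sum_{i\in A}a_i=\sum_{i\in B}a_i$. The two sums are independent and have the
same distribution $P$, so
\[
\Pr\{E(\bs)=E(\hbs)\}=\sum_s P(s)^2 .
\]
Conditioning on all summands but one gives $P(s)\le1/L$, and so
$\sum_sP(s)^2\le1/L$. Since $P$ is supported on $\{1,\ldots,nL\}$, the
Cauchy--Schwarz inequality gives $1=[\sum_sP(s)]^2\le nL\sum_sP(s)^2$. Therefore
\begin{equation}
\label{pair}
\frac{2}{NL}\ \le\ \Pr\{E(\bs)=E(\hbs)\}\ \le\ \frac1L .
\end{equation}
Summing over the $|\calT|-1\ge|\calT|/2$ choices of $\bs$ proves (\ref{main}).

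To pass to (\ref{merhav}), recall that
\begin{equation}
\label{types}
\frac{2^{Nh(p)}}{N+1}\ \le\ |\calT|\ \le\ 2^{Nh(p)},
\end{equation}
because $|\calT|2^{-Nh(p)}=\binom{N}{Np}p^{Np}q^{Nq}$ is the largest of the
$N+1$ probabilities of a binomial distribution \cite[Section 11.1]{CT06}. With
$L=\lceil2^{NR}\rceil\le2\cdot2^{NR}$, we obtain, for every $R\ge0$,
\[
\frac{2^{N[h(p)-R]}}{2N(N+1)}\ \le\ \av{\Omega}-1\ \le\ 2^{N[h(p)-R]} .
\]
This completes the proof of (\ref{merhav}).

The consequences for decoding follow as in \cite{Merhav11}. We have
\begin{equation}
\label{decoding}
\Pr\{\Omega>1\}\le\frac{|\calT|}{L},\qquad
\Pr\{\Omega=1\}\le\frac{NL}{|\calT|}.
\end{equation}
The first bound is Markov's inequality applied to $\Omega-1$. For the second,
fix the weights. The value $E(\bs)$ is determined by
$\sum_{i:\,\sigma_i=+1}a_i$, which on $\calT$ lies in $\{1,\ldots,NL\}$. Hence
at most $NL$ members of $\calT$ are decoded unambiguously. Permuting the
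coordinates shows that $\Pr\{\Omega=1\}$ is the same for all $\hbs\in\calT$, and
averaging over $\calT$ gives the bound. Thus the probability of ambiguity tends
exponentially fast to $0$ for $R>h(p)$, and to $1$ for $R<h(p)$.

Since (\ref{pair}) concerns a single pair of vectors, it applies directly to the
three variants of the code proposed in \cite{Merhav11}.

\medskip\noindent
{\it 1. Side information.}
Let the pairs $(\hat\sigma_i,\tau_i)$ be i.i.d.\ over a finite alphabet and
independent of the weights, and let $H(\sigma|\tau)$ be their conditional
entropy in bits. The decoder knows $\btau$, as in \cite{SW73}. It searches the
set $\calC\subseteq\calT$ of vectors whose joint empirical distribution with
$\btau$ is within $\delta$ of the true one. By the law of large numbers,
$\hbs\in\calC$ with probability tending to one. In that case $\calC$ contains
the orbit $\calC_0$ of $\hbs$ under the coordinate permutations that fix
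$\btau$. Such an orbit is a product of composition classes, one for each letter
of the side information, and $\calC$ is a union of polynomially many orbits.
Given $\epsilon>0$, (\ref{types}) therefore yields, for small $\delta$ and large
$N$,
\[
2^{N[H(\sigma|\tau)-\epsilon]}\le|\calC_0|\le|\calC|\le
2^{N[H(\sigma|\tau)+\epsilon]} .
\]
The proof of (\ref{decoding}) bounds the probability of ambiguous decoding by
$|\calC|/L$, and that of unambiguous decoding by $NL/|\calC_0|$. As
$\delta\to0$, the threshold is $H(\sigma|\tau)$.

\medskip\noindent
{\it 2. Several sums.}
Suppose that a fixed number $m$ of sums are sent, using independent sets of
weights with ranges $L_k=\lceil2^{NR_k}\rceil$. The collision probabilities
multiply, so by (\ref{pair}) a pair collides with probability between
$2/(N^m\prod_kL_k)$ and $1/\prod_kL_k$. There are at most $N^m\prod_kL_k$
codewords on $\calT$. Hence (\ref{main}) and (\ref{decoding}) hold with $L$
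replaced by $\prod_kL_k$ and the factor $N$ by $N^m$. The threshold is
$\sum_kR_k=h(p)$.

\medskip\noindent
{\it 3. Larger alphabets.}
Let the letter $s\in\{1,\ldots,K\}$ occur $Np_s>0$ times, and put
$\pi_s=p_s+\cdots+p_K$. For $s=1,\ldots,K-1$, apply the binary code, with
weights up to $\lceil2^{NR_s}\rceil$, to the indicator of the letter $s$ on the
$N\pi_s$ positions not occupied by smaller letters. By (\ref{types}),
(\ref{decoding}) and the union bound, all stages succeed with probability
tending to one if $R_s>\pi_sh(p_s/\pi_s)$ for every $s$. These thresholds
telescope to the entropy $-\sum_sp_s\log_2p_s$.

\section{The Unconstrained Subset--Sum Code}

We now prove (\ref{second}), where the average is over both the source and the
weights. The two sums in a collision may now have different numbers of terms, so
a collision is typically a large deviation. We remove this difficulty by
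Cram\'er's change of measure \cite[Section 2.2]{DZ98}. Throughout, $N\ge2$ and
$r=\min\{p,q\}>0$.

Each $\bs\ne\hbs$ arises by flipping a non--empty set $F$ of coordinates, and it
is a solution if and only if $\sum_{i\in F}a_i\hat\sigma_i=0$. The products
$a_i\hat\sigma_i$ are i.i.d. Record $F$ and these products in a vector $\bx$,
with $x_i=a_i\hat\sigma_i$ for $i\in F$ and $x_i=0$ otherwise. Summing over $F$
gives
\begin{equation}
\label{weights}
\av{\Omu}-1=
\sum_{\substack{\bx\in\{-L,\ldots,L\}^N\\ \bx\ne0,\ x_1+\cdots+x_N=0}}\
\prod_{i=1}^Nw(x_i),
\end{equation}
where $w(0)=1$, and $w(\ell)=p/L$ and $w(-\ell)=q/L$ for $1\le\ell\le L$. Define
\[
Z_L(t)=\sum_{x=-L}^Lw(x)e^{tx/L}
=1+\frac1L\sum_{\ell=1}^L\left(pe^{t\ell/L}+qe^{-t\ell/L}\right).
\]
The average of $\ell/L$ is at least $1/2$, so Jensen's inequality gives
$Z_L(t)\ge1+re^{|t|/2}$. Also $Z_L(0)=2$. Hence $Z_L$ attains its minimum $z_L$
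at a point $t_L$, and
\begin{equation}
\label{compact}
1+r\le z_L\le2,\qquad e^{|t_L|}\le r^{-2}.
\end{equation}
Let $X_1,\ldots,X_N$ be i.i.d.\ with distribution $Q(x)=w(x)e^{t_Lx/L}/z_L$, and
write $S_k=X_1+\cdots+X_k$. Since $Z_L'(t_L)=0$, the $X_i$ have mean zero. By
(\ref{compact}),
\begin{equation}
\label{flat}
Q(x)\ge\frac{r^3}{2L}\quad(|x|\le L),\qquad
Q(x)\le\frac{1}{r^2L}\quad(x\ne0),\qquad
Q(0)\le\frac1{1+r}.
\end{equation}
The exponential factors cancel when $x_1+\cdots+x_N=0$, so (\ref{weights})
becomes
\begin{equation}
\label{tilted}
\av{\Omu}-1=z_L^N\Pr\{G\},\qquad
G=\{S_N=0\text{ and some }X_i\ne0\}.
\end{equation}

It remains to see that $\Pr\{G\}$ is within polynomial factors of $1/L$. On $G$,
one of the $N$ variables is non--zero and equals minus the sum of the others.
Conditioning on the others and using (\ref{flat}), we get
$\Pr\{G\}\le N/(r^2L)$. Conversely, $G$ occurs whenever $|S_{N-1}|\le L$, the
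variables $X_1,\ldots,X_{N-1}$ are not all zero, and $X_N=-S_{N-1}$. In Appendix
A we show that i.i.d.\ variables with mean zero and $|X_i|\le L$ always satisfy
\begin{equation}
\label{return}
\Pr\{|S_{N-1}|\le L\}\ge\frac1N .
\end{equation}
Combining this with (\ref{flat}) and (\ref{tilted}), we find that for every
$L\ge1$,
\begin{equation}
\label{finite}
\frac{r^3}{2}\left[\frac1N-\frac1{(1+r)^{N-1}}\right]\frac{z_L^N}{L}
\ \le\ \av{\Omu}-1\ \le\ \frac{N}{r^2}\cdot\frac{z_L^N}{L}.
\end{equation}
The bracket exceeds $1/(2N)$ once $N$ is large enough, depending only on $p$.

Finally, let $L=\lceil2^{NR}\rceil$ with $R>0$, so that $L\to\infty$. The
Riemann sums $Z_L(t)$ converge, uniformly on bounded intervals, to
\[
Z(t)=1+pf(t)+qf(-t),\qquad f(t)=\int_0^1e^{tu}\,\mathrm{d}u=\frac{e^t-1}{t}.
\]
The limit also satisfies $Z(0)=2$ and $Z(t)\ge1+re^{|t|/2}$. Thus $Z$ and all
the $Z_L$ attain their minima in the interval $|t|\le2\ln(1/r)$, and so
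$z_L\to\min_tZ(t)=2^{R_c}$. Together with (\ref{finite}), this proves
(\ref{second}).

For $R>R_c$, Markov's inequality shows that decoding is unambiguous with
probability tending to one. For $R<R_c$, (\ref{second}) is a statement about the
mean of $\Omu$, as is the corresponding formula in \cite{Merhav11}. Since
$Z(0)=2$, $Z'(0)=(p-q)/2$ and $Z$ is convex, we also see at once that $R_c\le1$,
with equality exactly when $p=1/2$.

\section*{Appendix}

\subsection*{A. Proof of (\ref{return})}

Let $\calI\{\cdot\}$ be the indicator function and put
$b=\av{X_1\calI\{X_1>0\}}$. If $b=0$, the $X_i$ vanish almost surely and there
is nothing to prove. Otherwise,
\begin{equation}
\label{chain}
b=\av{S_N\calI\{X_1>0\}}\le\av{S_N\calI\{S_N>0\}}
=N\av{X_N\calI\{S_N>0\}}\le Nb\Pr\{|S_{N-1}|\le L\}.
\end{equation}
The first step uses independence and the zero means, the second holds pointwise,
and the third is symmetry. For the last, condition on $S_{N-1}=s$. The quantity
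$\av{X_N\calI\{X_N>-s\}}$ never exceeds $b$, and it is zero when $|s|>L$,
because the indicator is then constant. Dividing by $Nb$ gives (\ref{return}).

The symmetry step in (\ref{chain}) is familiar from the fluctuation theory of
random walks \cite{Kac54} and from Stein's method \cite{GR97}. A related lower
bound of order $1/N$, for sign changes of symmetric walks, appears in
\cite[Proposition 1]{SW04}.

\subsection*{B. Comparison of the Two Expressions for $R_c$}

The critical rate is written in \cite{Merhav11} as $\log_2[1+e^{-\xi(p)}]$,
where
\begin{equation}
\label{xi}
\xi(p)=\min_{\beta,x}\left[D(\beta\|p)+\beta\Phi\left(\frac x\beta\right)
+(1-\beta)\Phi\left(\frac x{1-\beta}\right)\right].
\end{equation}
Here $D(\beta\|p)=\beta\ln\frac\beta p+(1-\beta)\ln\frac{1-\beta}q$, and the
minimum is over $0<\beta<1$ and $0<x<\min\{\beta,1-\beta\}$ (the boundary values
are infinite). The function $\Phi$ is defined by
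$\Phi(\zeta)=\max_{u\ge0}[-u\zeta-\ln f(-u)]$ for $\zeta\le1/2$, and by symmetry
about $1/2$ otherwise. Equivalently,
\begin{equation}
\label{Phi}
\Phi(\zeta)=\max_{u\in\mathbb{R}}\,[u\zeta-\ln f(u)],\qquad0<\zeta<1 .
\end{equation}
Indeed, the bracket in (\ref{Phi}) is concave in $u$ with slope $\zeta-1/2$ at
the origin, and the identity $f(u)=e^uf(-u)$ gives the symmetry.

Let $t$ minimize $Z$, so that $pf'(t)=qf'(-t)$, and put
\[
\mu=pf(t)+qf(-t),\qquad\beta_0=\frac{pf(t)}\mu,\qquad x_0=\frac{pf'(t)}\mu .
\]
Use (\ref{Phi}) with $u=t$ for the first $\Phi$ in (\ref{xi}), and with $u=-t$
for the second. The terms $\pm tx$ cancel, so the bracket in (\ref{xi}) is at
least
\[
D(\beta\|p)-\beta\ln f(t)-(1-\beta)\ln f(-t)
=D(\beta\|\beta_0)-\ln\mu\ \ge\ -\ln\mu .
\]
At $(\beta_0,x_0)$ we have $x_0/\beta_0=f'(t)/f(t)$ and
$x_0/(1-\beta_0)=f'(-t)/f(-t)$. Both ratios lie in $(0,1)$, so this point is
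admissible. The same two identities say that $u=t$ and $u=-t$ are the respective
maximizers in (\ref{Phi}), so equality holds throughout. Hence
$\xi(p)=-\ln\mu$, and $1+e^{-\xi(p)}=\min_tZ(t)$, as claimed.

\end{document}
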